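# The sharp coherence exponent of accelerated over-relaxation heavy-ball hard thresholding pursuit for Gaussian sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diao, Sun, Tang and Zhou introduced Accelerated Over-Relaxation Heavy-Ball Hard Thresholding Pursuit (AOR-HBHTP) and asked for a convergence theory based on mutual coherence. We determine how far such a theory can go for noiseless measurements, zero initialization, and signals with $s$ standard Gaussian entries on a uniformly random support. Let the step size be positive and the momentum parameters nonnegative, with two exceptional planes of parameters excluded. For every $m\times N$ matrix with unit columns, $N\ge 2m$ and coherence at most $\mu$, the algorithm recovers the signal with high probability in $O(\ln s)$ iterations if $s\le c\,\mu^{-4/3}(\ln N)^{-1/3}$, where $c$ depends only on the parameters. The exponent $4/3$ cannot be improved. If $s\mu^{4/3}\to\infty$, then for each choice of parameters there are such matrices on which, with probability tending to one, no iterate is closer to the signal than the zero vector. These matrices contain a small, nearly dependent group of columns. A variant satisfies the coherence and spectral norm conditions of Candès and Plan, and basis pursuit succeeds on it. All results include ordinary Hard Thresholding Pursuit.

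**Keywords:** compressive sensing; hard thresholding pursuit; accelerated over-relaxation heavy-ball methods; mutual coherence; average-case analysis; lower bounds

**Mathematics Subject Classification:** 90C26, 94A12

## 1. Introduction

We consider the recovery of an $s$-sparse signal $x\in\mathbb R^N$ from the measurements
$$y=Ax, \tag{1.1}$$
where $A\in\mathbb R^{m\times N}$ has unit columns $a_1,\dots,a_N$. Hard Thresholding Pursuit (HTP [2]) alternates a gradient step, the selection of $s$ indices, and a least squares fit on these indices. Adding heavy-ball momentum gives HBHTP [3]. Diao et al. [1] also added the over-relaxation term of Wei and Chen [4], which gives AOR-HBHTP. Under the restricted isometry property (RIP), they proved its convergence and, following [5], exact recovery in $O(s)$ iterations. Their paper ends by asking for an analysis in terms of the mutual coherence
$$\mu(A):=\max_{i\ne j}|\langle a_i,a_j\rangle| .$$
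Throughout, $\mu$ denotes an upper bound on $\mu(A)$.

Coherence is easy to compute, but its worst-case guarantees are weak. HTP recovers every $s$-sparse signal if $\mu<1/(3s-1)$ [6, Theorem 5.17], and no method can guarantee this beyond $s$ of order $1/\mu$. By the Welch bound, such results reach only $s=O(\sqrt m)$ when $N\ge2m$. This is known as the square-root bottleneck.

Random signals can escape the bottleneck. For random supports and signs, the results of Tropp [7] and Candès and Plan [8] give an $\ell_1$ recovery theory under the conditions
$$\mu\ln N\le c_0,\qquad s\|A\|^2\ln N\le c_0N, \tag{1.2}$$
where $c_0$ is a small absolute constant. Less is known for greedy methods. One thresholding step succeeds when the smallest nonzero entry exceeds a multiple of $\mu\|x\|\sqrt{\ln N}$; see Schnass and Vandergheynst [9]. The smallest of $s$ Gaussian entries has order $1/s$, so this gives no gain for Gaussian signals. Orthogonal matching pursuit was studied by Chi and Calderbank [10] under a strong coherence property, and by Schnass [11] for decaying coefficients. The latter paper lists the average-case analysis of HTP as a further problem. We know of no earlier guarantee for HTP, with or without momentum, that covers Gaussian signals beyond $s=O(1/\mu)$ for every incoherent matrix.

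The synthetic experiments in [1] use Gaussian entries on a random support. This leads to the following question: up to which sparsity level does coherence guarantee that AOR-HBHTP recovers these signals? Table 1 summarizes the answer.

**Table 1.** Sparsity levels for noiseless measurements and zero initialization.

| Algorithm | Signals | Matrices | Result |
|---|---|---|---|
| HTP [6] | all | all with $\mu(A)\le\mu$ | success if $(3s-1)\mu<1$ |
| AOR-HBHTP, Theorem 3.2 | Gaussian | all with $\mu(A)\le\mu$, $N\ge2m$ | success if $\mu^4s^3\ln N\le c$ and (2.2) holds |
| AOR-HBHTP, Theorem 4.1 | Gaussian | some with $\mu(A)\le\mu$, $N\ge2m$ | failure if $\mu^4s^3\to\infty$ |
| AOR-HBHTP, Theorem 4.2 | Gaussian | some satisfying (1.2) | failure if $s^{-2/3}\ln s\le\mu\le\ln^{-2}s$, $s\to\infty$ |

Our contributions are as follows.

i) **Convergence analysis.** We prove recovery of Gaussian signals up to $s$ of order $\mu^{-4/3}(\ln N)^{-1/3}$, with no assumption on the RIP or on $\|A\|$. For the concatenation of the identity and a normalized Hadamard matrix, this is of order $m^{2/3}(\ln m)^{-1/3}$. The parameter condition (2.2) covers HTP and the values used in the experiments of [1].

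ii) **Lower bound.** For every positive step size and all nonnegative momentum parameters, we construct matrices on which the algorithm fails once $s\mu^{4/3}\to\infty$. The two bounds on $s$ therefore have the same exponent and differ by a factor $(\ln N)^{1/3}$. We also show that (1.2) does not suffice for AOR-HBHTP.

The exponent has a simple explanation. In the first step, interference of size $\mu\sqrt s$ can hide about $\mu s^{3/2}$ entries of a Gaussian signal, and their places are taken by wrong columns. About $1/\mu$ columns are needed to form a nearly dependent set. If such a set is selected, it can receive very large least squares coefficients and never leave. The two counts agree at $s=\mu^{-4/3}$. The main work is to show that no other obstruction lowers this exponent, although the selected sets depend on the signal.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[N]:=\{1,\dots,N\}$, and $\mathbf 1$ for an all-ones vector. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $A_S$ consists of the columns indexed by $S$. We set
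$$G:=A^TA,\qquad E:=G-I,$$
so that $\|Ez\|_\infty\le\mu\|z\|_1$. Section 2 describes the algorithm and the signal models. Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Algorithm: AOR-HBHTP

Let $\mathcal L_s(u)$ be a set of indices of $s$ largest absolute entries of $u$. Ties may be broken arbitrarily.

**Algorithm 1** (AOR-HBHTP [1]).

Input: $A$, $y$, $s$, and parameters $\alpha>0$, $\beta,\gamma\ge0$.

(1) Initialization: $x^0=x^1=0$ and $S^0=S^1=\emptyset$.

(2) Iteration: with $g^n:=A^T(y-Ax^n)$, compute for $n\ge1$
$$\begin{aligned}
u^{n+1}&:=x^n+\alpha g^n+\beta(g^n-g^{n-1})+\gamma(x^n-x^{n-1}),\\
S^{n+1}&:=\mathcal L_s(u^{n+1}),\\
x^{n+1}&:=\arg\min\{\|y-Az\|:\operatorname{supp}(z)\subseteq S^{n+1}\}.
\end{aligned} \tag{2.1}$$

HBHTP is the case $\beta=0$, and HTP is the case $(\alpha,\beta,\gamma)=(1,0,0)$. Our convergence results assume
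$$\omega:=\min\{1,\ \alpha,\ |1+\gamma-\beta|,\ |\alpha+\beta-\gamma|\}>0. \tag{2.2}$$
This excludes only the planes $\beta=1+\gamma$ and $\gamma=\alpha+\beta$. In particular, it holds for the choice $(2.4,0.3,0.9)$ in [1]. Put
$$\Lambda:=2(1+\alpha+2\beta+2\gamma)/\omega\ \ge2 .$$

**Definition 2.1.** *A random signal with magnitudes $x_1^*\ge\dots\ge x_s^*>0$ is obtained by placing these numbers at uniformly random distinct positions in $[N]$ and giving them independent uniform signs. A Gaussian $s$-sparse signal has a uniformly random support of size $s$ and independent $\mathcal N(0,1)$ entries on it.*

Conditionally on its magnitudes, a Gaussian signal is a signal of the first kind. The following lemma bounds the entries that a selection step can miss.

**Lemma 2.1.** *Suppose that (2.2) holds and $y=Ax$, where $S:=\operatorname{supp}(x)$ has size $s$. Let $h^n:=E(x-x^n)$. Then, for $n\ge1$,*
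$$\|x_{S\setminus S^{n+1}}\|_\infty\le\Lambda\max\{\|h^n\|_\infty,\|h^{n-1}\|_\infty\}.$$

*Proof.* We have $x^n+g^n=x+h^n$. The vector $x^n$ vanishes outside $S^n$, and $g^n$ vanishes on $S^n$ by the normal equations. Hence (2.1) gives
$$u_i^{n+1}=a\,(x_i+h_i^n)-b\,(x_i+h_i^{n-1}),$$
where $a\in\{1+\gamma,\alpha+\beta\}$ and $b\in\{\gamma,\beta\}$ depend on $i$ and $n$. In all four cases, $|a-b|\ge\omega$ and $a+b\le\omega\Lambda/2$.

Let $\zeta$ be the maximum in the statement. If $i\in S\setminus S^{n+1}$, there is an index $j\in S^{n+1}\setminus S$, and
$$\omega|x_i|-\omega\Lambda\zeta/2\le|u_i^{n+1}|\le|u_j^{n+1}|\le\omega\Lambda\zeta/2 .$$
Thus $|x_i|\le\Lambda\zeta$. □

## 3. Convergence analysis

In this section, $N\ge\max\{2m,3\}$. The Welch bound $\mu^2\ge(N-m)/(m(N-1))$ [6, Theorem 5.7] then gives $N\mu^2\ge1$. Define
$$\kappa:=\mu^2s^{3/2}\sqrt{\ln N}.$$
We begin with two sampling inequalities, whose proofs are standard.

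**Lemma 3.1.** *Let $J$ be a uniformly random subset of $[N]$ of size $j$. Each of the following holds with probability at least $1-2/N$, simultaneously for all $z\in\mathbb R^N$:*
$$\Big|\|(Ez)_J\|_1-\frac jN\|Ez\|_1\Big|\le8\mu\sqrt{j\ln N}\,\|z\|_1, \tag{3.1}$$
$$\|(Ez)_J\|^2\le\frac jN\|Ez\|^2+3\mu^2\sqrt{j\ln N}\,\|z\|_1^2. \tag{3.2}$$

*Proof.* The case $j=0$ is trivial. Otherwise, we use Hoeffding's comparison with independent sampling [12]. Draw $i_1,\dots,i_j$ independently and uniformly from $[N]$, and complete the set of their values uniformly to a set $J$ of size $j$. Given $J$, the vector of multiplicities of the $i_l$ has mean $\mathbf 1_J$. By Jensen's inequality, the expectation of a convex function of $\mathbf 1_J$ is at most its expectation under independent sampling.

Let $Y$ be the supremum of the left side of (3.1) over $\|z\|_1\le1$, and let $\varepsilon_l$ be independent uniform signs. Apply the comparison, symmetrization, and the contraction principle [13, Theorem 4.12]. The last two steps each cost a factor 2, so for $t>0$,
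$$\mathbb E\,e^{tY}\le\mathbb E\exp\Big(4t\max_{q\in[N]}\Big|\sum_{l=1}^j\varepsilon_lE_{i_lq}\Big|\Big)\le2Ne^{8t^2j\mu^2}.$$
Therefore $\mathbb P(Y>u)\le2N\exp(-u^2/(32j\mu^2))$, which proves (3.1).

For fixed $q,r$, the terms of $\sum_{i\in J}E_{iq}E_{ir}$ lie in $[-\mu^2,\mu^2]$. By Hoeffding's inequality, this sum differs from its mean $(j/N)(E^2)_{qr}$ by more than $3\mu^2\sqrt{j\ln N}$ with probability at most $2N^{-9/2}$. A union bound over $q,r$ proves (3.2). □

The next inequality is of restricted eigenvalue type; compare [14]. Since $\|A\|$ is unrestricted, we damp the large eigenvalues of $G$ with a resolvent. The point of the proof is that (3.2) survives this operation.

**Lemma 3.2.** *Suppose that $\kappa\le2^{-8}$ and that a set $S$ of size $s$ satisfies (3.2). Then*
$$\|z_S\|\le8\|Az\|+4\sqrt{\kappa/s}\,\|z\|_1\qquad\text{for all }z\in\mathbb R^N. \tag{3.3}$$

*Proof.* Let $p:=s/N$. From $N\mu^2\ge1$ and $\mu^2s^{3/2}\le\kappa\le1$ we obtain
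$$p\le s\mu^2\le\kappa,\qquad p\mu s\le\mu^3s^2\le\kappa. \tag{3.4}$$
The matrix $I+pE=(1-p)I+pG$ is positive definite. Define $H:=G(I+pE)^{-1}$. An eigenvalue $t\ge0$ of $G$ corresponds to the eigenvalue $t/(1-p+pt)$ of $H$. Hence
$$0\preceq pH^2\preceq H\preceq2G .$$
Write $\|z\|_H:=\langle z,Hz\rangle^{1/2}$.

Given $z$, put $w:=(1-p)(I+pE)^{-1}z$. Then $Ew=(H-I)z$ and $w=(1-p)z-pEw$. Consequently,
$$\|w\|_1\le\|z\|_1+\sqrt{sp}\,\|Ew\|,\qquad \sqrt p\,\|Ew\|\le\|z\|_H+\sqrt p\,\|z\| .$$
Inequality (3.2) gives $\|(Ew)_S\|\le\sqrt p\,\|Ew\|+\sqrt{3\kappa/s}\,\|w\|_1$. Since $3\kappa\le1$, it follows that
$$\|((H-I)z)_S\|\le2\|z\|_H+2\sqrt p\,\|z\|+\sqrt{3\kappa/s}\,\|z\|_1. \tag{3.5}$$

Let $\Gamma$ be the largest eigenvalue of the principal submatrix of $H$ on $S$. Applying (3.5) to a corresponding unit eigenvector, extended by zero, gives $\Gamma-1\le2\sqrt\Gamma+2$. Thus $\sqrt\Gamma\le3$. The Cauchy–Schwarz inequality for $H$ now yields $\|(Hz)_S\|\le3\|z\|_H$ for every $z$. Together with (3.5) and $H\preceq2G$, this gives
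$$\|z_S\|\le5\sqrt2\,\|Az\|+2\sqrt p\,\|z\|+\sqrt{3\kappa/s}\,\|z\|_1 .$$
Finally, $\|z\|^2=\|Az\|^2-\langle z,Ez\rangle\le\|Az\|^2+\mu\|z\|_1^2$. By (3.4),
$$\sqrt p\,\|z\|\le\sqrt\kappa\,\|Az\|+\sqrt{\kappa/s}\,\|z\|_1 .$$
Substitution proves (3.3). □

We now estimate the projection step. The estimate is uniform over all choices of wrong indices, so it applies to the sets selected by the algorithm.

**Lemma 3.3.** *Let $R\subseteq S$, $|R|=k$, $|S|=s$ and $L:=S\setminus R$. Suppose that $\mu k\le1/2$, $\kappa\le2^{-8}$, that $S$ satisfies (3.1) and (3.2), and that $R$ satisfies (3.1). Let $T\supseteq L$ be any set of size $s$. Then $A_T$ is injective. Moreover, if $x$ is supported in $S$ and $\hat x$ is the least squares fit of $Ax$ on $T$, then*
$$\mu\|x-\hat x\|_1\le2^{13}(\mu k+\kappa)\|x_{S\setminus T}\|_\infty. \tag{3.6}$$

*Proof.* Let $W:=T\setminus L$ and $M:=S\setminus T$. Then $|W|=k$ and $M\subseteq R$.

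Consider any $c$ supported in $T$ with $(Gc)_W=0$, and put $q:=(Gc)_L$. Since $c_W=-(Ec)_W$, we have $\|c_W\|_1\le\mu k\|c\|_1\le\|c\|_1/2$. Hence $\|c\|_1\le2\sqrt s\,\|c_L\|$. Lemma 3.2 gives $\|c_L\|\le8\|Ac\|+\|c_L\|/2$, so
$$\|c_L\|^2\le256\|Ac\|^2=256\langle c_L,q\rangle .$$
Therefore
$$\|c\|_1\le512\sqrt s\,\|q\|. \tag{3.7}$$
The case $q=0$ shows that $A_T$ is injective.

Let $\xi:=x-\hat x$. This vector is supported in $T\cup M$, and satisfies $\xi_M=x_M$ and $(G\xi)_T=0$. We distinguish two cases.

**Case (i).** $\mu s\le1/2$. Then $\|\xi_T\|_1=\|(E\xi)_T\|_1\le\|\xi\|_1/2$. Thus $\|\xi\|_1\le2k\|x_M\|_\infty$, which implies (3.6).

**Case (ii).** $\mu s>1/2$. Since $A_T$ is injective, we can choose $c$ as above with $q=\operatorname{sign}(\xi_L)$. By (3.7), $\|c\|_1\le512s$. Since $c_M=0$,
$$0=\langle c,G\xi\rangle=\langle Gc,\xi\rangle=\|\xi_L\|_1+\langle(Ec)_M,x_M\rangle ,$$
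and hence
$$\|\xi_L\|_1\le\|(Ec)_R\|_1\|x_M\|_\infty. \tag{3.8}$$

We bound $Ec$ first on $S$, then on $[N]$, and finally on $R$. From $(Ec)_L=q-c_L$,
$$\|(Ec)_S\|_1\le s+\|c\|_1+\mu k\|c\|_1\le s+\tfrac32\|c\|_1 .$$
Also $8\mu\sqrt{s\ln N}=8\kappa/(\mu s)\le1/16$. Thus (3.1) for $S$ gives
$$\frac sN\|Ec\|_1\le s+\tfrac{25}{16}\|c\|_1\le801s .$$
Now (3.1) for $R$, together with $k\le s$, gives
$$\|(Ec)_R\|_1\le801k+4096\,\mu s\sqrt{k\ln N}\le801k+4096\,\kappa/\mu. \tag{3.9}$$
Finally, $\|\xi_W\|_1=\|(E\xi)_W\|_1\le\|\xi\|_1/2$, so $\|\xi\|_1\le2\|\xi_L\|_1+2k\|x_M\|_\infty$. Inserting (3.8) and (3.9) proves (3.6). □

**Theorem 3.1.** *Let $A$ have unit columns, $\mu(A)\le\mu$ and $N\ge\max\{2m,3\}$, and suppose that (2.2) holds. Let $x$ be a random signal with magnitudes $x_1^*\ge\dots\ge x_s^*>0$, and define*
$$k:=\big|\{l:\ x_l^*\le2\Lambda\mu\|x\|\sqrt{\ln N}\}\big| .$$
*If*
$$\mu k+\kappa\le2^{-14}\Lambda^{-1}, \tag{3.10}$$
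*then, with probability at least $1-8/N$, Algorithm 1 with $y=Ax$ satisfies $x^n=x$ for all*
$$n\ge2+2\min\{k,\ \lfloor\log_2(x_1^*/x_s^*)\rfloor+1\}.$$

*Proof.* The numbers $k$ and $\tau:=2\mu\|x\|\sqrt{\ln N}$ are deterministic. Let $S:=\operatorname{supp}(x)$ and $R:=\{i\in S:|x_i|\le\Lambda\tau\}$. Each is a uniformly random set of its size. By Lemma 3.1, the hypotheses of Lemma 3.3 hold with probability at least $1-6/N$. Hoeffding's inequality for the signs gives $\|Ex\|_\infty\le\tau$ with probability at least $1-2/N$. Assume that all these events occur.

Put $d_n:=\|x_{S\setminus S^n}\|_\infty$. We have $h^0=h^1=Ex$. Suppose that $\|h^n\|_\infty$ and $\|h^{n-1}\|_\infty$ are at most $\tau$. Lemma 2.1 gives $d_{n+1}\le\Lambda\tau$, so $S\setminus R\subseteq S^{n+1}$. By Lemma 3.3 and (3.10),
$$\|h^{n+1}\|_\infty\le\mu\|x-x^{n+1}\|_1\le\frac{d_{n+1}}{2\Lambda}\le\tau. \tag{3.11}$$
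By induction, (3.11) holds for every $n\ge1$.

Lemma 2.1 now gives $d_{n+1}\le\frac12\max\{d_n,d_{n-1}\}$ for $n\ge3$. Hence the numbers $t_j:=\max\{d_{2j+2},d_{2j+3}\}$ satisfy $t_0\le x_1^*$ and $t_{j+1}\le t_j/2$. Every nonzero $t_j$ is one of the $k$ magnitudes on $R$. Thus $t_j=0$ if $j\ge k$, and also if $2^{-j}x_1^*<x_s^*$. By (3.11), $d_n=0$ implies $x^n=x$. This completes the proof. □

**Theorem 3.2.** *Let $A$ and the parameters be as in Theorem 3.1, and let $x$ be a Gaussian $s$-sparse signal. If*
$$\mu^4s^3\ln N\le2^{-40}\Lambda^{-4}, \tag{3.12}$$
*then Algorithm 1 with $y=Ax$ satisfies $x^n=x$ for all $n\ge5\log_2s+6$, with probability at least*
$$1-\frac8N-\frac1s-2\exp(-s^{3/4}/32).$$

*Proof.* Condition (3.12) says that $\kappa\le2^{-20}\Lambda^{-2}$. Outside an event of probability at most $e^{-s/2}+1/s$, we have $\|x\|\le2\sqrt s$ and $x_s^*\ge s^{-2}$. In that case $k\le Y$, where $Y$ counts the nonzero entries of magnitude at most $4\Lambda\mu\sqrt{s\ln N}$.

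Let $k_0:=2^{-15}/(\Lambda\mu)$. The variable $Y$ is binomial with mean at most $4\Lambda\kappa/\mu\le k_0/8$. Chernoff's bound gives $\mathbb P(Y\ge k_0)\le(e/8)^{k_0}\le e^{-k_0}$. Moreover, $1/\mu\ge s^{3/4}/\sqrt\kappa$, so $k_0\ge s^{3/4}/32$.

When $k\le k_0$, condition (3.10) holds. Condition on the magnitudes and apply Theorem 3.1, using $x_1^*/x_s^*\le2s^{5/2}$. □

## 4. Lower bound

In this section, $\alpha>0$ and $\beta,\gamma\ge0$ are arbitrary and fixed. Let $s$ be large and $N:=s^3$. Choose an odd integer $K$, an integer $m_0$, and numbers $\lambda,\eta$ such that
$$3\le K<s,\qquad s\le m_0\le N/4,\qquad0<\lambda\le\frac1{8\sqrt K},\qquad0<\eta\le\frac1K .$$
Let $\Omega:=[N-K]$ and $Z:=[N]\setminus\Omega$. We identify vectors supported in $\Omega$ with vectors in $\mathbb R^{N-K}$.

Fix $\sigma\in\{\pm1\}^K$ with $\sum_j\sigma_j=1$, and put $v:=\sigma/\sqrt K$. With $Q:=\mathbf 1\mathbf 1^T/K$, define
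$$D:=\sqrt{\frac{(1-\eta^2)K}{K-1}}\,(I-Q)+\eta\sqrt K\,Q\ \in\mathbb R^{K\times K}.$$
This is a perturbation of the regular simplex, the classical extremal example for worst-case coherence bounds; see [15]. Its columns have unit norm, and their pairwise inner products equal $\eta^2-(1-\eta^2)/(K-1)\in[-1/(K-1),0]$. We have
$$Dv=\sqrt{\frac{1-\eta^2}{K-1}}\Big(\sigma-\frac{\mathbf 1}K\Big)+\frac\eta K\mathbf 1 .$$
Using $K\ge3$ and $\eta\le1/K$, we obtain
$$\frac1{2\sqrt K}\le|(Dv)_j|\le\frac2{\sqrt K},\qquad\Big\|D^{-1}v-\frac{\mathbf 1}{\eta K^2}\Big\|\le1. \tag{4.1}$$

For $B\in\mathbb R^{m_0\times(N-K)}$ with unit columns $b_i$, our measurement matrix is
$$A:=\begin{pmatrix}\sqrt{1-\lambda^2}\,B&0\\ \lambda v\mathbf 1^T&D\end{pmatrix}. \tag{4.2}$$
It has unit columns and $m=m_0+K\le N/2$ rows. For $x$ supported in $\Omega$ and $U\subseteq\Omega$ with $|U|=s-K$, let $x^U$ minimize $\|B(x-z)\|$ over vectors $z$ supported in $U$. Define
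$$\ell_U(x):=\sum_{i\in\Omega}(x-x^U)_i .$$

**Lemma 4.1.** *For large $s$, the matrix $B$ can be chosen, independently of $\eta$, with the following properties.*

*(1) $\mu(B)\le\nu:=\sqrt{8\ln N/m_0}$ and $\|B\|^2\le36N/m_0$.*

*(2) Any $s$ columns of $B$ are linearly independent.*

*(3) For all $U,U',S\subseteq\Omega$ with $|U|=|U'|=s-K$ and $|S|=s$, the linear form $(1+\gamma)\ell_U-\gamma\ell_{U'}$ is not identically zero on the vectors supported in $S$.*

*Proof.* Normalize the columns of a standard Gaussian matrix. For $i\ne j$, we have $\mathbb P(|\langle b_i,b_j\rangle|>\nu)\le2e^{-m_0\nu^2/2}=2N^{-4}$. With probability tending to one, the Gaussian matrix has norm at most $3\sqrt N$ and all its columns have norm at least $\sqrt{m_0}/2$. So (1) holds with probability tending to one. Property (2) holds almost surely.

For (3), let $\psi_U:=B_U(B_U^TB_U)^{-1}\mathbf 1$. Then
$$\ell_U(x)=\sum_ix_i(1-\langle\psi_U,b_i\rangle),$$
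and $\langle\psi_U,b_i\rangle=1$ for $i\in U$. Choose $i\in S\setminus U$. The coefficient of $x_i$ in the form under consideration is
$$\begin{cases}(1+\gamma)(1-\langle\psi_U,b_i\rangle),&i\in U',\\ 1-\langle(1+\gamma)\psi_U-\gamma\psi_{U'},b_i\rangle,&i\notin U'.\end{cases}$$
It can vanish only if $b_i$ lies in an affine hyperplane determined by the other columns. This event has probability zero, and there are finitely many triples $U,U',S$. □

Fix such a matrix $B$. By (4.1) and (4.2),
$$\mu(A)\le\max\Big\{\frac1{K-1},\frac{2\lambda}{\sqrt K},\nu+\lambda^2\Big\},\qquad\|A\|^2\le\frac{36N}{m_0}+\lambda^2N+2. \tag{4.3}$$
Define
$$F(x):=\min_{U,U'}|(1+\gamma)\ell_U(x)-\gamma\ell_{U'}(x)| .$$
Taking $U'=U$ shows that $|\ell_U(x)|\ge F(x)$ for every $U$. The next lemma gives conditions under which the columns in $Z$ are selected at once and are never removed.

**Lemma 4.2.** *There is a number $C$, independent of $\eta$ and $x$, with the following property. Let $x$ have support $S\subseteq\Omega$ of size $s$, and put $X:=\sum_ix_i$ and $\Delta:=\lambda|X|/(8\sqrt K)$. Suppose that*

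*(a) $\|(B^TB-I)x\|_\infty\le\Delta$;*

*(b) at least $K$ indices $i\in S$ satisfy $|x_i|\le\Delta$;*

*(c) $F(x)>C\eta\|x\|$.*

*Then Algorithm 1 with $y=Ax$ satisfies $Z\subseteq S^n$ and $\|x^n-x\|\ge\|x\|$ for all $n\ge2$.*

*Proof.* By (b), $\Delta>0$. We have $y=(\sqrt{1-\lambda^2}Bx,\ \lambda Xv)$ and $u^2=\alpha A^Ty$. For $j\in Z$, (4.1) gives $|(A^Ty)_j|\ge4\Delta$. For $i\in\Omega$, condition (a) and $\lambda^2|X|\le\Delta$ give
$$|(A^Ty)_i|=|(1-\lambda^2)(B^TBx)_i+\lambda^2X|\le|x_i|+2\Delta .$$
By (b), this exceeds $3\Delta$ for at most $s-K$ indices of $\Omega$. Hence $Z\subseteq S^2$.

Suppose that $S^n=U_n\cup Z$ with $U_n\subseteq\Omega$. Since $D$ is invertible, the last $K$ measurements are fitted exactly, and the projection step has the unique solution
$$x^n_\Omega=x^{U_n},\qquad x^n_Z=\lambda\ell_{U_n}(x)D^{-1}v .$$
There are finitely many linear maps $x\mapsto x^U$, and none depends on $\eta$. By (4.1),
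$$\Big\|x^n-\frac{\lambda\ell_{U_n}(x)}{\eta K^2}\mathbf 1_Z\Big\|_\infty\le C_1\|x\|, \tag{4.4}$$
where $C_1\ge1$ is independent of $n$, $\eta$ and $x$. Moreover, every gradient satisfies $\|g^n\|_\infty\le\|y-Ax^n\|\le\|y\|$, and the map $x\mapsto y$ does not depend on $\eta$.

Assume now that $Z\subseteq S^2\cap\dots\cap S^n$. Substitution in (2.1) gives
$$\Big\|u^{n+1}-\frac{\lambda\phi_n}{\eta K^2}\mathbf 1_Z\Big\|_\infty\le C_2\|x\|, \tag{4.5}$$
where $C_2\ge C_1$ is again independent of $n$, $\eta$ and $x$, and
$$\phi_2:=(1+\gamma)\ell_{U_2}(x),\qquad\phi_n:=(1+\gamma)\ell_{U_n}(x)-\gamma\ell_{U_{n-1}}(x)\quad(n\ge3).$$
In each case $|\phi_n|\ge F(x)$. Take $C:=2C_2K^2/\lambda$. By (c) and (4.5), all entries of $|u^{n+1}|$ on $Z$ exceed $C_2\|x\|$, and none on $\Omega$ does. Hence $Z\subseteq S^{n+1}$, which completes the induction.

Finally, (c) and (4.4) give $|x_j^n|\ge\|x\|$ for $j\in Z$, whereas $x_j=0$. □

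**Lemma 4.3.** *Let $K=K(s)\ge3$ be odd, $0<\lambda=\lambda(s)\le1/(8\sqrt K)$, and*
$$m_0:=\max\{s,\lceil K\lambda^{-2}\ln^3s\rceil\}.$$
*Suppose that $\lambda(s/K)^{3/2}\to\infty$ and $m_0=o(s^3)$. Then $\mu(A)\le1/(K-1)$ for large $s$. Moreover, $\eta=\eta(s)$ can be chosen so that a Gaussian $s$-sparse signal satisfies*
$$\mathbb P\big(\|x^n-x\|\ge\|x\|\text{ for all }n\big)\to1\qquad(s\to\infty). \tag{4.6}$$

*Proof.* The assumptions imply $s/K\to\infty$, so the construction applies for large $s$. Also
$$\nu\le\frac{5\lambda}{\sqrt K\ln s}\le\frac1{2K},$$
and the coherence bound follows from (4.3).

Choose $\varepsilon\to0$ so slowly that $\varepsilon\sqrt{\ln s}\to\infty$ and $\varepsilon\lambda(s/K)^{3/2}\to\infty$. Put $\Delta_0:=\varepsilon\lambda\sqrt{s/K}/8$. The support avoids $Z$ with probability at least $1-sK/N\to1$. Condition on any such support. Since $X\sim\mathcal N(0,s)$, we have $\Delta\ge\Delta_0$ with probability at least $1-\varepsilon$. We check the three conditions of Lemma 4.2.

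Each coordinate of $(B^TB-I)x$ is a centered Gaussian variable with variance at most $s\nu^2$. With probability at least $1-2/N$,
$$\|(B^TB-I)x\|_\infty\le2\nu\sqrt{s\ln N}=o(\Delta_0).$$
Thus (a) holds with probability tending to one.

The number of nonzero entries of magnitude at most $\Delta_0$ is binomial with mean at least $s\min\{\Delta_0,1\}/2$. The ratio of this mean to $K$ tends to infinity. By Chebyshev's inequality, (b) holds with probability tending to one.

By Lemma 4.1(3), $F(x)/\|x\|>0$ almost surely, and its distribution does not depend on $\eta$. There are finitely many supports. We can therefore choose $\eta\in(0,1/K]$ so small that, on each support in $\Omega$, (c) fails with probability at most $1/s$.

A union bound and Lemma 4.2 prove (4.6), the cases $n=0,1$ being trivial. □

**Theorem 4.1.** *Fix $\alpha>0$ and $\beta,\gamma\ge0$. Let $\mu=\mu(s)\in(0,1]$ satisfy $\mu^4s^3\to\infty$. For large $s$, there is a matrix $A\in\mathbb R^{m\times N}$ with unit columns and*
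$$\mu(A)\le\mu,\qquad m=O(s+\mu^{-2}\ln^3s),\qquad N=s^3\ge2m,$$
*such that Algorithm 1, applied to $y=Ax$ for a Gaussian $s$-sparse signal $x$, satisfies (4.6).*

*Proof.* Let $K$ be the smallest odd integer with $K\ge1+1/\mu$, so that $3\le K\le4/\mu$. Take $\lambda:=1/(8\sqrt K)$. Then
$$\lambda(s/K)^{3/2}=\frac{s^{3/2}}{8K^2}\ge\frac{\mu^2s^{3/2}}{128}\to\infty,$$
and $m_0=O(s+K^2\ln^3s)=o(s^3)$. Apply Lemma 4.3. □

For $\mu=s^{-3/4}\ln s$, these matrices have coherence $m^{-1/2+o(1)}$, and failure occurs at $s=m^{2/3+o(1)}$. Thus the exponent in Theorem 3.2 is sharp even among matrices whose coherence is within a polylogarithmic factor of the Welch bound.

The matrices in Theorem 4.1 have a large spectral norm. A smaller value of $\lambda$ gives failure even when the columns on the true support are well conditioned.

**Theorem 4.2.** *Fix $\alpha>0$ and $\beta,\gamma\ge0$, and let $s^{-2/3}\ln s\le\mu\le\ln^{-2}s$. For large $s$, there is a matrix $A$ with unit columns, $m=O(s\mu^{-1}\ln^5s)$, $N=s^3$ and $\mu(A)\le\mu$, such that*
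$$\mu\ln N\to0,\qquad\frac{s\|A\|^2\ln N}N\to0. \tag{4.7}$$
*For a Gaussian $s$-sparse signal and $y=Ax$, Algorithm 1 satisfies (4.6), while basis pursuit recovers $x$ with probability tending to one.*

*Proof.* Take $K$ as in the preceding proof and $\lambda:=1/(\sqrt s\ln s)$. For large $s$, we have $\lambda\le1/(8\sqrt K)$ and
$$\lambda(s/K)^{3/2}\ge\tfrac18\sqrt{\ln s},\qquad m_0=\lceil sK\ln^5s\rceil=o(s^3).$$
Lemma 4.3 gives (4.6), and (4.3) gives (4.7).

For basis pursuit, we use the usual certificate argument. Under (1.2), a uniformly random support satisfies $\|A_S^TA_S-I\|\le1/2$ with probability tending to one [7, 8]. Assume this and $S\subseteq\Omega$. For large $s$, we have $|\langle a_i,a_j\rangle|\le2\lambda$ whenever $i\in S$ and $j\notin S$. Hence $w_j:=(A_S^TA_S)^{-1}A_S^Ta_j$ has norm at most $4/\ln s$.

By Hoeffding's inequality, $|\langle w_j,\operatorname{sign}(x_S)\rangle|<1$ for all $j\notin S$, except with probability at most $2N\exp(-\ln^2s/32)\to0$. This condition and the injectivity of $A_S$ imply that $x$ is the unique minimizer of $\|z\|_1$ subject to $Az=y$ [6, Corollary 4.28]. □

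## 5. Conclusions

For noiseless Gaussian sparse signals and zero initialization, the coherence exponent of AOR-HBHTP is $4/3$ for all parameters satisfying (2.2). The algorithm therefore passes the square-root bottleneck on matrices of nearly optimal coherence, and no fixed choice of step size and nonnegative momentum improves the exponent. The conditions (1.2) of the average-case $\ell_1$ theory do not guarantee its success.

The results are asymptotic, and we have not optimized the constants. We do not know whether the factor $(\ln N)^{1/3}$ between the two bounds can be removed. The counterexamples use exact least squares and a small singular value, controlled by $\eta$, that we have not quantified. They do not cover a regularized projection step, and it remains open whether regularization gives a larger exponent.

## References

1. X. Diao, Z. Sun, J. Tang, J. Zhou, Accelerated over-relaxation heavy-ball hard thresholding pursuit for compressive sensing, *AIMS Math.*, **10** (2025), 18603–18626.
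2. S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, *SIAM J. Numer. Anal.*, **49** (2011), 2543–2563.
3. Z. Sun, J. Zhou, Y. Zhao, N. Meng, Heavy-ball-based hard thresholding algorithms for sparse signal recovery, *J. Comput. Appl. Math.*, **430** (2023), 115264.
4. J. Wei, L. Chen, Accelerated over-relaxation heavy-ball method: achieving global accelerated convergence with broad generalization, *International Conference on Learning Representations*, 2025.
5. J. Bouchot, S. Foucart, P. Hitczenko, Hard thresholding pursuit algorithms: number of iterations, *Appl. Comput. Harmon. Anal.*, **41** (2016), 412–435.
6. S. Foucart, H. Rauhut, *A mathematical introduction to compressive sensing*, New York: Birkhäuser, 2013.
7. J. Tropp, On the conditioning of random subdictionaries, *Appl. Comput. Harmon. Anal.*, **25** (2008), 1–24.
8. E. Candès, Y. Plan, Near-ideal model selection by $\ell_1$ minimization, *Ann. Statist.*, **37** (2009), 2145–2177.
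9. K. Schnass, P. Vandergheynst, Average performance analysis for thresholding, *IEEE Signal Process. Lett.*, **14** (2007), 828–831.
10. Y. Chi, R. Calderbank, Coherence-based performance guarantees of orthogonal matching pursuit, arXiv:1209.6267.
11. K. Schnass, Average performance of orthogonal matching pursuit (OMP) for sparse approximation, arXiv:1809.06684.
12. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.
13. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Berlin: Springer, 1991.
14. S. van de Geer, P. Bühlmann, On the conditions used to prove oracle results for the Lasso, *Electron. J. Stat.*, **3** (2009), 1360–1392.
15. T. Cai, L. Wang, G. Xu, Stable recovery of sparse signals and an oracle inequality, *IEEE Trans. Inform. Theory*, **56** (2010), 3516–3522.
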